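\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{\bf An elementary convergence proof for approximations of attractors via almost Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Schlosser's theorem that a linear program over almost Lyapunov functions yields converging outer approximations of the global attractor. The original proof combines a converse Lyapunov theorem, a smooth solution of a transport equation, an auxiliary linear program and an extension argument. We replace all four by one explicit function, built from a single finite piece of a trajectory that leaves the constraint set. Finite sums of such functions are nearly optimal. The proof uses only calculus and compactness. It covers all locally Lipschitz vector fields and all discounting parameters, and it needs no assumption on the basin of attraction.
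\end{abstract}

\section{Introduction}

Lyapunov functions locate attractors through differential inequalities that are linear in the unknown function. This makes it possible to enclose an attractor by convex optimization. Checking that a feasible function gives an enclosure is usually easy. The harder task is to show that the enclosures can be made arbitrarily tight, because one then has to produce good feasible functions for an arbitrary system.

Several such results are known. Korda, Henrion and Jones \cite{KHJ} treated maximum invariant sets by means of occupation measures and duality. Schlosser and Korda \cite{SK} used both time directions to obtain a linear program (LP) for the global attractor. Jones and Peet \cite{JP} relaxed the Lyapunov inequality by a constant and obtained positively invariant enclosures of minimal attractors. Schlosser \cite{S} joined the last two methods in a single LP. His main theorem \cite[Theorem 2]{S} says that the optimal value of this LP is the volume of the global attractor, and that nearly optimal points give nearly exact enclosures.

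We prove this theorem by excluding the points outside the attractor one at a time. The trajectory through such a point leaves the constraint set in finite time, forward or backward. We place a bump function on a widening tube around this piece of trajectory and integrate over time. The result is continuously differentiable by its formula, and the Lipschitz inequality shows that it satisfies the required constraint. Compactness does the rest. The same argument removes the standing assumption of \cite{S} that the basin of attraction is open.

\section{Notations}

We write $\R_+=[0,\infty)$ and $s_+=\max\{s,0\}$. The Euclidean inner product and norm are $a\cdot b$ and $\|a\|$, and $\lambda$ is the Lebesgue measure. The symbol $\dist$ stands for the distance from a point to a set, and for the Hausdorff distance between two sets. The interior of $X$ is $\mathring X$. The spaces $\C(X)$ and $\C^1(\R^n)$ consist of the continuous and the continuously differentiable real functions, and $\R[x]_k$ of the polynomials of degree at most $k$. Gradients are always taken in the variable $x$.

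\section{Setting and preliminary definitions}

Throughout, $X\subset\R^n$ is compact, $f:\R^n\to\R^n$ is locally Lipschitz continuous, and $t\mapsto\varphi_t(x_0)$ is the maximal solution of
\begin{equation}\label{eq:ODE}
\dot x=f(x),\qquad x(0)=x_0 .
\end{equation}
We use only the basic facts about (\ref{eq:ODE}). Solutions are unique and depend continuously on $x_0$. A solution that stays in $X$ in one time direction exists for all times in that direction. Also, $f$ is Lipschitz continuous on every compact set.

\begin{definition}
\begin{enumerate}
\item A set $S$ is positively invariant if $\varphi_t(S)\subset S$ for all $t\in\R_+$.
\item The maximum positively and negatively invariant sets are the compact sets
\[
M_\pm=\{x\in X:\ \varphi_{\pm t}(x)\in X\text{ for all }t\in\R_+\}.
\]
\item The global attractor (GA) is the smallest compact set $\A\subset X$ with
\begin{equation}\label{eq:GA}
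\lim_{t\to\infty}\dist(\varphi_t(M_+),\A)=0 .
\end{equation}
It is empty if $M_+$ is empty.
\item The basin of attraction of a compact set $A$ consists of all $x\in\R^n$ with $\dist(\varphi_t(x),A)\to0$ as $t\to\infty$. The set $A$ is stable if for each open $U\supset A$ there is an open $W\supset A$ with $\varphi_t(W)\subset U$ for all $t\in\R_+$.
\item A stable compact attractor is a non-empty, compact, positively invariant and stable subset of $X$ whose basin is open and contains $X$. It is a minimal attractor (MA), denoted by $\mathbf A$, if none of its proper subsets is a stable compact attractor.
\end{enumerate}
\end{definition}

The last two items play no role in the main theorem. The following description of the GA is classical, see \cite[Chapter 10]{Robinson} and \cite[Theorem 1]{SK}.

\begin{lemma}\label{lem:GA}
We have $\A=M_+\cap M_-$.
\end{lemma}

\begin{proof}
A point lies in $\varphi_t(M_+)$ exactly when its solution stays in $X$ during $[-t,\infty)$. So the compact sets $\varphi_t(M_+)$ decrease to $I:=M_+\cap M_-$. Decreasing compact sets converge to their intersection, hence $I$ satisfies (\ref{eq:GA}). Every compact set satisfying (\ref{eq:GA}) contains $I$, because $I\subset\varphi_t(M_+)$ for all $t\in\R_+$.
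\end{proof}

\section{The linear program and the earlier proofs}\label{sec:earlier}

For a discounting parameter $\beta>0$, the LP from \cite{S} is
\begin{equation}\label{LP}
\begin{array}{rll}
p^*=\inf & \displaystyle\int_X w(x)\,dx+\varepsilon\lambda(X)&\\[3mm]
\text{s.t.} & \multicolumn{2}{l}{(w,J,\varepsilon,v)\in\C(X)\times\C^1(\R^n)\times\R_+\times\C^1(\R^n)}\\
& w+J-v\geq1 &\text{on }X\\
& w\geq0 &\text{on }X\\
& J\geq0 &\text{on }X\\
& \nabla J\cdot f+J+v\leq\varepsilon &\text{on }X\\
& \beta v-\nabla v\cdot f\geq0 &\text{on }X.
\end{array}
\end{equation}
The function $v$ detects $M_+$. On that set $J$ is an almost Lyapunov function, that is, it satisfies $\nabla J\cdot f\leq -J$ up to the error $\varepsilon$.

The difficult claim is $p^*\leq\lambda(\A)$. The proof in \cite{S} assumes that the basin of $\A$ is open and invokes the converse Lyapunov theorem of Teel and Praly \cite{TP} to solve an auxiliary LP on $M_+$. Feasible points of that LP are then carried over to $X$ by Tietze's theorem and a smooth correction. The constraints violated in this process are restored with a large multiple of a $\C^1$ solution of $\beta v=\nabla v\cdot f$ that vanishes on $M_+$ and is negative on $X\setminus M_+$.

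This solution is taken from the proof of \cite[Theorem 2]{SK}, which concerns a related LP and is the earlier argument closest to ours. There $f$ is modified outside $X$, a bounded smooth function $p\geq0$ with zero set $X$ is chosen, and the functions
\begin{equation}\label{eq:SK}
-\int_0^\infty e^{-\beta t}p(\varphi_{\pm t}(x))\,dt
\end{equation}
are differentiated in $x$. This requires a differentiable flow and an exponential bound on its derivative. It is carried out for $f$ with a locally Lipschitz derivative and for $\beta$ larger than the Lipschitz constant of $f$. For other $\beta$ the authors refer to the duality arguments of \cite{KHJ}. The table lists the tools used in each proof.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{SK} & \cite{S} & this paper\\
\hline
Converse Lyapunov theorem & & $\checkmark$ & \\
\hline
Derivative of the flow for all times & $\checkmark$ & via \cite{SK} & \\
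\hline
Smooth function with given zero set & $\checkmark$ & $\checkmark$ & \\
\hline
Auxiliary LP on $M_+$, extension to $X$ & & $\checkmark$ & \\
\hline
Measures and strong duality & small $\beta$ & & \\
\hline
Finitely many pieces of trajectories & & & $\checkmark$\\
\hline
\end{tabular}
\end{center}

From \cite{SK} we keep the use of $\A=M_+\cap M_-$ and the choice of $w$ as a positive part after scaling. Our proof of the easy inequality $p^*\geq\lambda(\A)$ is that of \cite{S}, with the arguments it takes from \cite[Lemma 4]{KHJ} and \cite{JP} written out. The construction below also has classical relatives. Cut-off functions on moving balls are used for cones of dependence of first order equations \cite{CL}. Integration over time and summation are standard ways of building Lyapunov functions \cite{Massera}, \cite{Conley}. Pairs of Lyapunov functions, one for each time direction, appear in the work of Wilson and Yorke \cite{WY}.

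\section{A direct approach}

We begin with the function that excludes a single point.

\begin{lemma}\label{lem:tube}
Let $c>0$ and $x_0\in X\setminus M_+$. Then there is a function $0\leq g\in\C^1(\R^n)$ with $g(x_0)>0$ and
\[
\nabla g\cdot f\geq c\,g\quad\text{on }X.
\]
For $x_0\in X\setminus M_-$ the same holds with the inequality $\nabla g\cdot f\leq-c\,g$.
\end{lemma}

\begin{proof}
Put $y(t):=\varphi_t(x_0)$ and choose $T>0$ with $r:=\dist(y(T),X)>0$. Let $L\geq c$ be a Lipschitz constant of $f$ on $X\cup y([0,T])$. For $t\in[0,T]$ and $x\in\R^n$ define
\begin{equation}\label{eq:tube}
q(t,x):=r^2e^{2L(t-T)}-\|x-y(t)\|^2,\qquad G:=(q_+)^2,\qquad g(x):=\int_0^TG(t,x)\,dt .
\end{equation}
Since $y$ and $s\mapsto(s_+)^2$ are $\C^1$, so are $G$ and $g$. Clearly $g\geq0$, and $g(x_0)>0$ because $q(0,x_0)>0$. For $x\in X$ the Lipschitz inequality gives
\[
\partial_tq+\nabla q\cdot f(x)=2Lr^2e^{2L(t-T)}-2\big(x-y(t)\big)\cdot\big(f(x)-f(y(t))\big)\geq2Lq .
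\]
Multiplying by $2q_+$ we get $\partial_tG+\nabla G\cdot f\geq4LG\geq cG$, and integration over $[0,T]$ yields
\[
\nabla g(x)\cdot f(x)\geq c\,g(x)+G(0,x)-G(T,x).
\]
Here $G(0,x)\geq0$, and $G(T,x)=0$ because $\|x-y(T)\|\geq r$. This proves the first claim. The second is the first applied to $-f$.
\end{proof}

\subsection{The LP for global attractors}

The next statement is \cite[Theorem 2]{S}, without the assumption on the basin.

\begin{theorem}\label{thm:main}
Let $X$ be compact, $f$ locally Lipschitz continuous and $\beta>0$. Then the optimal value of (\ref{LP}) is
\[
p^*=\lambda(\A).
\]
For every feasible $(w,J,\varepsilon,v)$ the set $J^{-1}([0,\varepsilon])\cap M_+$ is positively invariant,
\[
\A\subset K:=J^{-1}([0,\varepsilon])\cap v^{-1}([0,\infty))\cap X,
\]
and
\begin{equation}\label{eq:estimate}
\lambda(K\setminus\A)\leq\int_Xw(x)\,dx+\varepsilon\lambda(X)-p^* .
\end{equation}
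In particular, $\lambda(K\setminus\A)\to0$ along every minimizing sequence.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $(w,J,\varepsilon,v)$ be feasible and $x\in M_+$. By the last constraint, $e^{-\beta t}v(\varphi_t(x))$ is non-increasing on $\R_+$. It tends to $0$ since $v$ is bounded on $X$, so $v(x)\geq0$. The fourth constraint now gives $\nabla J\cdot f+J\leq\varepsilon$ on $M_+$. Hence
\begin{equation}\label{eq:h}
h(t):=e^t\big(J(\varphi_t(x))-\varepsilon\big)
\end{equation}
is non-increasing while the solution is in $M_+$. As $M_+$ is positively invariant and $J\geq0$ on it, $J^{-1}([0,\varepsilon])\cap M_+$ is positively invariant. If $x\in\A$, then by Lemma \ref{lem:GA} the solution is in $M_+$ for all $t\in\R$, so $h(0)\leq\lim_{t\to-\infty}h(t)=0$. Thus $\A\subset K$. Finally, $w+\varepsilon$ is non-negative on $X$, and at least $1$ on $K$ by the first constraint. Therefore
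\begin{equation}\label{eq:lower}
\int_Xw(x)\,dx+\varepsilon\lambda(X)\geq\lambda(K)=\lambda(\A)+\lambda(K\setminus\A).
\end{equation}

\emph{Upper bound.} Consider the pairs $(J,v)$ of functions in $\C^1(\R^n)$ with
\begin{equation}\label{eq:cone}
J\geq0\geq v,\qquad\nabla J\cdot f+J\leq0,\qquad\beta v-\nabla v\cdot f\geq0\qquad\text{on }X.
\end{equation}
Sums and positive multiples of such pairs again satisfy (\ref{eq:cone}). For each $x_0\in X\setminus\A$, Lemma \ref{lem:tube} provides such a pair with $J-v>0$ near $x_0$. Indeed, if $x_0\notin M_+$ we take $(0,-g)$ with $c=\beta$. Otherwise $x_0\notin M_-$ by Lemma \ref{lem:GA}, and we take $(g,0)$ with $c=1$.

Let $C\subset X\setminus\A$ be compact. Finitely many of these neighbourhoods cover $C$. Adding the corresponding pairs and scaling, we obtain a pair $(J,v)$ that satisfies (\ref{eq:cone}) and $J-v\geq1$ on $C$. Put $w:=(1-J+v)_+$. Then $(w,J,0,v)$ is feasible for (\ref{LP}), with $w\leq1$ on $X$ and $w=0$ on $C$. So $p^*\leq\lambda(X)-\lambda(C)$. By inner regularity, $\lambda(C)$ can be taken arbitrarily close to $\lambda(X\setminus\A)$, which gives $p^*\leq\lambda(\A)$.

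Together with (\ref{eq:lower}) this proves $p^*=\lambda(\A)$ and (\ref{eq:estimate}).
\end{proof}

\begin{remark}
The points constructed in the proof have $\varepsilon=0$, so fixing $\varepsilon=0$ does not change the value of (\ref{LP}). We use $\varepsilon>0$ only when we pass to polynomials in Section \ref{sec:SOS}.
\end{remark}

The proof of the main theorem is now complete. The rest of the paper derives the companion results of \cite{S}.

\subsection{The LP for minimal attractors}

The LP for the MA in \cite{S} is (\ref{LP}) with $v=0$. We denote its value by $p^*_{\mathrm{MA}}$. It turns out that this LP always approximates $M_-$, so we first identify that set.

\begin{lemma}\label{lem:MA}
If the MA exists, then $\mathbf A=M_-$.
\end{lemma}

\begin{proof}
Let $U\supset\mathbf A$ be open and take $W$ from the definition of stability. The open sets $\varphi_t^{-1}(W)$, $t\in\R_+$, cover $X$. The largest time $T$ in a finite subcover satisfies $M_-\subset\varphi_T(X)\subset U$. As $U$ was arbitrary, $M_-\subset\mathbf A$.

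Conversely, fix $s\in\R_+$. The set $A':=\varphi_s(\mathbf A)\subset\mathbf A$ is non-empty, compact and positively invariant. It has the same basin as $\mathbf A$, since $\varphi_{t+s}(x)$ approaches $A'$ whenever $\varphi_t(x)$ approaches $\mathbf A$. To see that it is stable, let $U\supset A'$ be open and choose $W$ for the neighbourhood $\varphi_s^{-1}(U)$ of $\mathbf A$. Then solutions starting in the open set $\varphi_s(W)\supset A'$ stay in $U$. By minimality $\varphi_s(\mathbf A)=\mathbf A$ for all $s\in\R_+$, and so $\mathbf A\subset M_-$.
\end{proof}

By this lemma, the following theorem contains \cite[Theorem 3]{S}.

\begin{theorem}\label{thm:MA}
We have $p^*_{\mathrm{MA}}=\lambda(M_-)$. For every feasible $(w,J,\varepsilon,0)$ the set $K:=J^{-1}([0,\varepsilon])\cap X$ contains $M_-$ and
\[
\lambda(K\setminus M_-)\leq\int_Xw(x)\,dx+\varepsilon\lambda(X)-p^*_{\mathrm{MA}} .
\]
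If $J^{-1}([0,\varepsilon])\subset\mathring X$, then $J^{-1}([0,\varepsilon])$ is positively invariant.
\end{theorem}

\begin{proof}
Since $v=0$, the function $h$ in (\ref{eq:h}) is non-increasing while the solution is in $X$. Letting $t\to-\infty$ gives $M_-\subset K$, and (\ref{eq:lower}) follows with $M_-$ in place of $\A$. For compact $C\subset X\setminus M_-$ the proof of the upper bound needs only the pairs $(g,0)$, so $p^*_{\mathrm{MA}}\leq\lambda(M_-)$. For the last claim, the monotonicity of $h$ keeps a solution starting in $K$ inside $K$ up to its first exit time from $X$. If $K\subset\mathring X$, this time cannot be finite.
\end{proof}

\section{Solving the linear programs}\label{sec:SOS}

For completeness we include the passage to sums of squares (SOS), where we follow \cite{S}. Let $f$ be polynomial and let $X=\{x:p_1(x)\geq0,\ldots,p_m(x)\geq0\}$ for polynomials $p_i$, one of which is $R^2-\|x\|^2$. Let $Q_k$ be the set of polynomials $\sigma_0+\sum_i\sigma_ip_i$ in which every $\sigma_i$ is SOS and every summand has degree at most $k$. Consider the semidefinite program
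\begin{equation}\label{SDP}
\begin{array}{rl}
d_k=\inf&\displaystyle\int_Xw(x)\,dx+\varepsilon\lambda(X)\\[3mm]
\text{s.t.}&w,J,v\in\R[x]_k,\quad\varepsilon\geq0\\
&w+J-v-1\in Q_k,\quad w\in Q_k,\quad J\in Q_k\\
&\varepsilon-\nabla J\cdot f-J-v\in Q_k,\quad\beta v-\nabla v\cdot f\in Q_k .
\end{array}
\end{equation}
We need two standard results. By Putinar's theorem \cite{Putinar}, every polynomial that is strictly positive on $X$ lies in some $Q_k$. By the Weierstrass theorem, every function in $\C(X)$ is a uniform limit of polynomials on $X$, and for a function in $\C^1(\R^n)$ the gradients can be made to converge uniformly on $X$ as well.

\begin{theorem}\label{thm:SOS}
We have $d_k\searrow\lambda(\A)$. The conclusions of Theorem \ref{thm:main} hold for every feasible point of (\ref{SDP}), and an optimal point satisfies $\lambda(K\setminus\A)\leq d_k-\lambda(\A)$.
\end{theorem}

\begin{proof}
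The feasible sets of (\ref{SDP}) increase with $k$ and lie in that of (\ref{LP}). By Theorem \ref{thm:main} it remains to prove $\lim_kd_k\leq p^*$. Take a feasible point $(w,J,\varepsilon,v)$ of (\ref{LP}) and $\delta>0$. Then $(w+\delta,J+\delta,\varepsilon+3\delta,v+\delta)$ satisfies all five inequalities strictly, at an extra cost of $4\delta\lambda(X)$. Sufficiently close polynomial approximations of its three functions keep the inequalities strict and add at most $\delta$ to the cost. By Putinar's theorem they are feasible for (\ref{SDP}) when $k$ is large. Now let $\delta\to0$ and take the infimum over $(w,J,\varepsilon,v)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:SOS} corresponds to \cite[Theorem 4]{S}. Compared with the program printed there, (\ref{SDP}) retains the constraint $J\geq0$ of the LP and has SOS multipliers instead of single squares, as Putinar's theorem requires. Also, positive invariance is asserted for $J^{-1}([0,\varepsilon])\cap M_+$, as in \cite[Theorem 2]{S}. The second example below shows that it can fail for $J^{-1}([0,\varepsilon])$.
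\end{remark}

\section{Examples}

In both examples $X=[-1,1]$ is described by $p_1=1-x^2$, and $\A=\{0\}$.

The first example, $\dot x=x$, is covered by Theorem \ref{thm:main} but not by the original proof. The GA is repelling, so its basin is not open and no converse Lyapunov theorem applies. Moreover, the negative solutions of $\beta v=xv'$ on $(0,1]$ are multiples of $x^\beta$, and for $\beta<1$ they have no $\C^1$ extension to $0$. The inequalities (\ref{eq:cone}) leave more room. For $\beta\leq2$ and $a\geq1$ the point $\big((1-ax^2)_+,0,0,-ax^2\big)$ is feasible, and its cost $4/(3\sqrt a)$ tends to $0=\lambda(\A)$ as $a\to\infty$.

The second example is $\dot x=-x$ with $(w,J,\varepsilon,v)=(1,4x^2-x^4,0,0)$. This point is feasible for (\ref{SDP}) with $k=4$, because
\[
J=3x^2+x^2p_1,\qquad-\nabla J\cdot f-J=x^2+3x^2p_1 .
\]
The set $J^{-1}(\{0\})=\{-2,0,2\}$ is not positively invariant, while its intersection with $M_+=X$ is.

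\section{Conclusion}

We proved that the LP of \cite{S} has the volume of the GA as its value and yields converging outer approximations, for every compact constraint set, every locally Lipschitz vector field and every $\beta>0$. The only construction needed is formula (\ref{eq:tube}). Used forward in time it gives the variable $v$, and used backward in time it gives the Lyapunov function $J$. The results for the MA and for the semidefinite hierarchy follow with little extra work.

The compactness argument gives no rate of convergence. Since (\ref{eq:tube}) is explicit in the time $T$, the distance $r$ and the constant $L$, it may be a useful starting point for bounds on $d_k-\lambda(\A)$.

\end{document}
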